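# Diffusion Copulas with Random Clocks: Representation and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classical copulas arise from a stationary scalar diffusion observed after an independent random time. We answer this completely, without smoothness assumptions on the copula, for the Archimedean, extreme-value and elliptical classes. The Archimedean solutions form a three-parameter family that contains the positively dependent Clayton, Frank, Joe and Ali-Mikhail-Haq copulas. The extreme-value solutions are Schlather's copulas, and the elliptical solutions are Gaussian. The Plackett copula is a further solution. In every case the diffusion and the random time are explicit, and only in the Gaussian case can the time be constant. It follows that Clayton, Frank, Joe and Ali-Mikhail-Haq Markov chains are skeletons of continuous-time Markov processes, but never of diffusions.

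## 1 Introduction

Markov models for fat-tailed series are often built by joining an arbitrary marginal distribution to a parametric copula for consecutive observations (Chen and Fan, 2006). The copulas in common use were designed for cross-sectional data. Bu, Hadri and Kristensen (2020), henceforth BHK, argue that their dynamic meaning is therefore unclear. They propose to use instead the copula of an underlying parametric diffusion (UPD) sampled at a fixed interval. They also remark that the Gaussian copula is the only standard one they know to arise in this way.

We ask what happens when the diffusion runs on its own clock, so that the diffusion time between two observations is random. This is the usual picture of business time in finance. One would expect it to produce only unfamiliar mixtures. In fact it produces several of the best-known copulas exactly.

Take, for instance, $\theta>0$ and the stationary solution of

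$$dX_t=\{1+(1-1/\theta)X_t\}\,dt+\sqrt{2X_t(1+X_t)}\,dW_t .$$

Let $\tau=\sum_{j\ge1}E_j/\{j(j+1/\theta)\}$, where the $E_j$ are standard exponential, independent of each other and of $X$. Then the copula of $(-X_0,-X_\tau)$ is the Clayton copula with parameter $\theta$. So every stationary Clayton Markov chain is a monotone transformation of a randomly sampled Pearson diffusion.

We determine all representations of this kind within the three main nonparametric classes of copulas, in the sense of finding every copula that has one. In the Archimedean case the clock has a simple description. The generator of the diffusion can be continued beyond an endpoint of its state space. After a change of sign, the continuation generates a second diffusion, and the lifetime of that diffusion is the clock. The Gumbel, Galambos, Hüsler-Reiss and Student copulas have no representation, whatever the clock.

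The classification also turns the remark of BHK into a theorem: in all three classes, a constant clock is possible only for the Gaussian copula. Finally, the Archimedean clocks are infinitely divisible, so the corresponding chains extend to continuous time.

Section 2 sets up the model and discusses related work. Section 3 gives the classification, Section 4 draws consequences for the dynamics, and Section 5 concludes. Proofs and lemmas are in the appendices.

## 2 Time-Changed Diffusion Copulas

### 2.1 Framework

Copulas are invariant under increasing transformations. As in the third identification scheme of BHK, we therefore replace a stationary UPD $X$ by $\bar X_t=F_X(X_t)$. This process has uniform marginals and generator

$$Lf=(af')',\qquad a(u)=\tfrac12(\sigma_X^2f_X^2)(F_X^{-1}(u)).$$

We take $a$ and a clock $\tau$ as primitives.

**Assumption 2.1.** The function $a:(0,1)\to(0,\infty)$ is continuous.

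**Assumption 2.2.** The clock $\tau$ is independent of $\bar X$, takes values in $(0,\infty]$, and satisfies $\Pr(\tau<\infty)>0$.

Here $\bar X$ is the stationary diffusion with scale density $1/a$ and Lebesgue speed measure, reflected at any endpoint it can reach. The stationary UPDs of BHK correspond to $a\in C^2$ with $1/a$ non-integrable at both endpoints. In $L^2(0,1)$, the domain $\mathcal D(L)$ consists of those $f\in L^2\cap C^1(0,1)$ for which

$$a(u)f'(u)=\int_0^u h\quad\text{for some }h\in L^2\text{ with }\int_0^1h=0,\tag{2.1}$$

and then $Lf=h$; see Lemma C.1.

Let $C_{a,t}(u,v)=\Pr(\bar X_0\le u,\bar X_t\le v)$ and $C_{a,\infty}(u,v)=uv$. Thus $\tau=\infty$ means a fresh draw from the stationary law. Averaging $C_{a,t}$ over the law of $\tau$ gives a copula $C_{a,\tau}$, which we call a *time-changed diffusion copula*. If $\tau$ is constant, we call it a *diffusion copula*. Note that $C_{\kappa a,\tau}=C_{a,\kappa\tau}$ for $\kappa>0$.

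The conditional expectation operator of $C_{a,\tau}$ is

$$K=\Lambda(-L),\qquad \Lambda(\lambda)=E[e^{-\lambda\tau}]\ \text{ for }\lambda>0,\qquad\Lambda(0)=1.\tag{2.2}$$

**Proposition 2.1.** *Under Assumptions 2.1–2.2, the following hold for $C=C_{a,\tau}$.*

1. *$C$ is symmetric, is concave in each argument, and has a strictly positive density.*
2. *$K$ is nonnegative definite and injective.*
3. *In the weak sense of (A.1) below,*
$$a(u)\,\partial_u^2C(u,v)=a(v)\,\partial_v^2C(u,v).\tag{2.3}$$
4. *Suppose that $C$ is twice continuously differentiable with $\partial_u^2C<0$ on $(0,1)^2$. Then $C$ determines $a$ up to a constant factor. If also $\operatorname{ess\,inf}\tau=0$, then $C$ is not a diffusion copula.*

The clock does not appear in (2.3). This is what makes a classification feasible.

### 2.2 Examples of Copulas

We refer to Joe (1997) for background on the following.

**Example 1: Archimedean copulas.** These are $C(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$, where the generator $\psi:[0,\infty)\to[0,1]$ is continuous and convex, with $\psi(0)=1$ and $\psi(\infty)=0$. Rescaling the argument of $\psi$ does not change $C$. We write $g=-\psi'$, which is a probability density on $(0,\infty)$.

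**Example 2: Extreme-value copulas.** With $x=-\log u$ and $y=-\log v$, these are $C(u,v)=\exp\{-y\,l(x/y)\}$, where $l$ is convex and $\max(t,1)\le l(t)\le t+1$. They include the Gumbel, Galambos and Hüsler-Reiss families, and the family of Schlather (2002),

$$C^S_\rho(u,v)=\exp\Big\{-\tfrac12\Big(x+y+\sqrt{x^2+y^2-2\rho xy}\Big)\Big\}.$$

Note that $C^S_1=\min(u,v)$ and $C^S_{-1}=uv$.

**Example 3: Elliptical copulas.** These are the copulas of $(X_1,\rho X_1+\sqrt{1-\rho^2}X_2)$, where $|\rho|\le1$ and $(X_1,X_2)$ is rotation invariant with no atom at the origin.

**Example 4: Plackett copula.** This is the copula with constant odds ratio $\theta$. For $\theta>1$, put $\omega=(\theta+1)/(\theta-1)$, $x=1-2u$ and $y=1-2v$. It is then

$$C^P_\omega(u,v)=\tfrac14\Big\{\omega+1-x-y-\sqrt{\omega^2+x^2+y^2-2\omega xy-1}\Big\}.$$

### 2.3 Related Literature

The study of Markov processes through copulas goes back to Darsow et al. (1992). Bibbona et al. (2016) and BHK start from a diffusion and compute its copula, whereas we go in the other direction. Lagerås (2010) shows that three consecutive values of a Markov chain have a trivariate Archimedean copula only if they are independent. This does not restrict the copula of two consecutive values. Mixing conditions for chains built on classical copulas are given by Chen et al. (2009), Beare (2012), and Longla and Peligrad (2012).

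Embeddability in continuous time is studied by Florens et al. (1998) and Aït-Sahalia (2002). The total positivity criterion used in the latter is satisfied by all the copulas in Theorem 3.1 below, so it cannot exclude a constant clock. Equation (2.3) is the copula form of the commutation relation of Hansen and Scheinkman (1995). Hansen et al. (1998) observed that random sampling preserves the eigenfunctions of a diffusion.

The closest analytical work concerns Hankel operators, since an Archimedean density is a weighted Hankel kernel. Blower (2008) catalogues Hankel operators that commute with smooth second-order differential operators, and our Archimedean commutation relations are of his quadratic and hyperbolic types. Related kernels occur in the integral equations of Lambe and Ward (1934), and Yafaev (2010) diagonalizes several Hankel operators by commutation. Commutation, however, only suggests that $K$ is some function of $L$. We need this function to be the Laplace transform of a probability law, and we identify the law.

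Obtaining a clock as the hitting time of a second diffusion is an idea of Molchanov and Ostrovskii (1969). In a related spirit, Griffiths and Spanò (2010) represent the Jacobi Poisson kernel by a subordinated Jacobi diffusion. To our knowledge, the classifications below and the non-Gaussian representations are new.

## 3 Classification

### 3.1 Archimedean Copulas

Put $e_k(x)=(1-e^{-kx})/k$, with $e_0(x)=x$. We consider two types of density $g$. With each we associate a function $A$ on $(0,\infty)$ and two functions $q,m$ on an interval $(0,\bar s)$.

**Type I.** For $b>0$ and $c,k,\gamma\ge0$ such that $g$ is integrable,

$$g(x)\propto e^{-\gamma x}e_k(x+c)^{-b},\qquad A(x)=e^{kx}e_k(x)e_k(x+c),$$

$$q(s)=e_{kc}(s)\,e_{kc}(1-s),\qquad m(s)=e^{\gamma cs}e_{kc}(1-s)^{-b},\qquad\bar s=1.$$

**Type II.** For $\beta,\gamma>0$,

$$g(x)\propto\exp(-\gamma x+\beta e^{-x}),\qquad A(x)=e^x-1,$$

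$$q(s)=1-e^{-s},\qquad m(s)=\exp(\gamma s+\beta e^s),\qquad\bar s=\infty.$$

Let $Z$ be the diffusion on $(0,\bar s)$ with generator $f\mapsto m^{-1}(qmf')'$, started at its entrance boundary $0$. Define

$$a(\psi(x))=A(x)g(x)^2,\qquad\tau=\text{the time at which }Z\text{ reaches }\bar s.\tag{3.1}$$

**Theorem 3.1.** *An Archimedean copula is a time-changed diffusion copula if and only if, after rescaling its argument, $g$ is of Type I or Type II. In that case it equals $C_{a,\tau}$ with $(a,\tau)$ given by (3.1).*

*This clock has finite mean, is infinitely divisible, and has essential infimum zero. For Type I with $kc=\gamma c=0$,*

$$\tau\overset d=\sum_{j\ge1}\frac{E_j}{j(j+b-1)},\tag{3.2}$$

*where the $E_j$ are independent standard exponential variables.*

In the variable $x=\psi^{-1}(u)$, the diffusion has generator $g^{-1}(Agf')'$. For Type I with $c>0$, the generator of $Z$ is minus the same expression, evaluated at $x=-cs$. For Type II one takes $x=-s$. This is the continuation mentioned in the introduction.

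**Example 1 (continued).** The following families are of Type I; see Appendix B.

| Family | $\psi(x)$ | $(b,c,k,\gamma)$ | $a(u)$ |
|---|---|---|---|
| Clayton, $\theta>0$ | $(1+x)^{-1/\theta}$ | $(1+\frac1\theta,1,0,0)$ | $\theta^{-2}u^2(1-u^\theta)$ |
| Joe, $\theta>1$ | $1-(1-e^{-x})^{1/\theta}$ | $(1-\frac1\theta,0,1,1)$ | $\theta^{-2}(1-u)^2\{1-(1-u)^\theta\}$ |
| Frank, $\theta>0$ | $-\frac1\theta\log\{1-(1-e^{-\theta})e^{-x}\}$ | $(1,-\log(1-e^{-\theta}),1,1)$ | $e_\theta(u)e_\theta(1-u)$ |
| Ali-Mikhail-Haq, $0<\theta<1$ | $(1-\theta)/(e^x-\theta)$ | $(2,-\log\theta,1,1)$ | $u(1-u)(1-\theta+\theta u)$ |

In each row $1/a$ is non-integrable at both endpoints, so these diffusions are UPDs in the sense of BHK. The Clayton and Joe diffusions are mirror images of each other. Their clocks are given by (3.2), with rates $j(j+1/\theta)$ and $j(j-1/\theta)$ respectively.

### 3.2 Extreme-Value and Plackett Copulas

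**Theorem 3.2.** *An extreme-value copula is a time-changed diffusion copula if and only if it equals $C^S_\rho$ for some $\rho\in(-1,1)$.*

*A representation is obtained as follows. Take $a(u)=u^2\log^2u$. Run $dZ_t=\sqrt{2(1-Z_t^2)}\,dW_t$ from $Z_0=\rho$ until the time $T$ at which it hits $\pm1$. Set $\tau=T$ if $Z_T=1$, and $\tau=\infty$ otherwise.*

*Every representation of $C^S_\rho$ has $\Pr(\tau=\infty)=(1-\rho)/2$.*

In the variable $x=-\log u$, this is the stochastic logistic model $dX_t=X_t(2-X_t)\,dt+\sqrt2X_t\,dW_t$. The last statement shows that no extreme-value copula can be obtained with an almost surely finite clock.

The clock in Theorem 3.2 is produced by letting the copula parameter diffuse. The same device works for Example 4.

**Proposition 3.3.** *For $\omega>1$, we have $C^P_\omega=C_{a,\tau}$, where $a(u)=u(1-u)$ and $\tau$ is the time at which the solution of $dZ_t=\sqrt{2(Z_t^2-1)}\,dW_t$, $Z_0=\omega$, hits $1$. This clock is finite and has essential infimum zero.*

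Thus all positively dependent Plackett copulas come from a single Wright-Fisher diffusion.

### 3.3 Elliptical Copulas

**Theorem 3.4.** *An elliptical copula is a time-changed diffusion copula if and only if it is Gaussian with $0<\rho<1$. The clock is then necessarily constant.*

We can now return to the fixed sampling interval of BHK.

**Corollary 3.5.** *The only diffusion copulas among the Archimedean, extreme-value, elliptical and Plackett copulas are the Gaussian copulas with $0<\rho<1$.*

## 4 Dynamic Properties

A copula-based chain is specified at one sampling frequency, and in general there is no Markov model at finer frequencies that is consistent with it. Theorem 3.1 supplies one.

**Corollary 4.1.** *Let $C$ be of Type I or II, with $(a,\tau)$ as in (3.1), and let $F_Y$ be a continuous distribution function. Let $S$ be a subordinator, independent of $\bar X$, with $S_1\overset d=\tau$. Then $Y_t=F_Y^{-1}(\bar X_{S_t})$, $t\ge0$, is a stationary, reversible Markov process. At integer times it is the Markov chain with copula $C$ and marginal distribution $F_Y$.*

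For the Clayton and Joe copulas, $S$ has no drift and has Lévy density $t^{-1}\sum_{j\ge1}e^{-j(j\pm1/\theta)t}$, with the plus sign for Clayton.

Mixing rates can also be read off from the diffusion, as the next result illustrates.

**Corollary 4.2.** *For a stationary Clayton or Joe chain with continuous marginals, the maximal correlation between $Y_0$ and $Y_n$ is $r_\theta^n$. For the Clayton copula,*

$$r_\theta=\theta\quad(\theta\le\tfrac12),\qquad r_\theta=\frac{\Gamma(1+\frac1{2\theta})^2}{\Gamma(1+\frac1\theta)}\quad(\theta\ge\tfrac12).$$

*For the Joe copula, $r_\theta=\Gamma(1-\frac1{2\theta})^2/\Gamma(1-\frac1\theta)$.*

## 5 Conclusion

At a fixed sampling interval, diffusion copulas meet the three classical classes only in the Gaussian family. With a random clock they also include the Clayton, Frank, Joe, Ali-Mikhail-Haq and Schlather copulas, as well as the Plackett copula. These copulas therefore have the kind of dynamic interpretation that BHK ask for. Corollary 4.1 gives a consistent model for irregularly spaced data, whose estimation we have not studied. We also leave open the classification within larger classes, such as the Archimax copulas.

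## Appendix A. Proofs

### Proof of Proposition 2.1

For $0<t<\infty$, the diffusion has a symmetric, strictly positive transition density (Itô and McKean, 1965, §4.11). Moreover, $\partial_uC_{a,t}(u,v)=\Pr(\bar X_t\le v\mid\bar X_0=u)$ is nonincreasing in $u$, as one sees by letting two copies coalesce when they meet. Averaging over $\tau$ gives part 1. Part 2 follows from (2.2), since $\Lambda>0$.

For part 3, let $\eta,\zeta\in C_c^\infty(0,1)$, and let $f,h$ be primitives of $\eta/a$ and $\zeta/a$. Then $Lf=\eta'$, $Lh=\zeta'$ and $\langle Lf,Kh\rangle=\langle f,KLh\rangle$. Both sides are covariances under $C$. Hoeffding's identity, $\operatorname{Cov}(f_1(U_0),f_2(U_1))=\iint(C-uv)f_1'(u)f_2'(v)\,du\,dv$ for $(U_0,U_1)\sim C$, therefore gives

$$\iint C(u,v)\Big\{\eta''(u)\frac{\zeta(v)}{a(v)}-\frac{\eta(u)}{a(u)}\zeta''(v)\Big\}\,du\,dv=0.\tag{A.1}$$

The term $uv$ drops out because $\int u\eta''=\int v\zeta''=0$. If the distributions $\partial_u^2C$ and $\partial_v^2C$ are locally integrable functions, (A.1) says that (2.3) holds almost everywhere.

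Under the conditions of part 4, $a(v)/a(u)=\partial_u^2C/\partial_v^2C$, which determines $a$ up to a factor. If $C$ were a diffusion copula, we would thus have $C=C_{a,\Delta}$ for some $\Delta>0$. Then $\Lambda(\lambda)=e^{-\lambda\Delta}$ at every nonzero point of the spectrum of $-L$. This spectrum is unbounded, and $-\lambda^{-1}\log\Lambda(\lambda)\to\operatorname{ess\,inf}\tau$ as $\lambda\to\infty$. Hence $\operatorname{ess\,inf}\tau=\Delta>0$. ∎

### Proof of Theorem 3.1

Steps 1–3 prove necessity, and Steps 4–5 prove sufficiency. The properties of the clock are in Lemma C.2. Throughout, $u=\psi(x)$ and $v=\psi(y)$.

*Step 1: a functional equation.* Suppose that $C=C_{a,\tau}$ is Archimedean. Its density is positive, so $\psi>0$ everywhere. Take $g$ right-continuous; it is positive and nonincreasing.

The left derivative of $C$ in $u$ is $g(x+y)/g(x)$. By concavity of $C$, this is nondecreasing in $x$. So $\log g$ is midpoint convex and, being monotone, convex (cf. Müller and Scarsini, 2005). Let $r$ be the right derivative of $-\log g$. It is nonnegative, nonincreasing and right-continuous.

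Now $\partial_uC$ is locally Lipschitz, and almost everywhere

$$\partial_u^2C=-\frac{g(x+y)}{g(x)^2}\{r(x)-r(x+y)\}.\tag{A.2}$$

Put $\gamma=r(\infty)$, $w=r-\gamma$ and $A=a(\psi)/g^2$. The function $A$ is continuous and positive. Equation (2.3) becomes

$$A(x)\{w(x)-w(x+y)\}=A(y)\{w(y)-w(x+y)\}.\tag{A.3}$$

By right-continuity, this holds for all $x,y>0$.

If $w(y)=0$ for some $y$, then (A.3) forces $w\equiv0$. In that case $C=uv$, which contradicts the injectivity of $K$. So $w>0$.

*Step 2: its solutions.* Put $B=Aw$. Letting $y\to\infty$ in (A.3) gives

$$B(x)=\lim_{y\to\infty}A(y)\{w(y)-w(y+x)\},$$

so $B$ is nondecreasing. Split the increment of $w$ over $[y,y+x+x']$ at the point $y+x$. Since $B(x')>0$, it follows that $p(x)=\lim_{y\to\infty}A(y)/A(y+x)$ exists in $[0,\infty)$, and that

$$B(x+x')=B(x)+p(x)B(x').$$

By its definition, $p(x+x')=p(x)p(x')$. Exchanging $x$ and $x'$ in the last display shows that $1-p=k_0B$ for a constant $k_0$.

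If $k_0=0$, then $B$ is additive and monotone, hence linear. Otherwise $p$ is monotone, so either $p\equiv0$ or $p(x)=e^{-kx}$. Thus $B$ is either constant or a positive multiple of $e_k$ for some real $k$.

With $Q=1/w$, equation (A.3) reads

$$B(x)\{Q(x+y)-Q(x)\}=B(y)\{Q(x+y)-Q(y)\}.$$

A constant $B$ would make $Q$ constant, whereas $Q(\infty)=\infty$. So $B\propto e_k$, and $Q=A/B$ is continuous.

Divide by $y$ and let $y\downarrow0$. With $Q_0=Q(0+)\in[0,\infty)$, we find that $Q$ has a right derivative satisfying $e_k(x)Q'(x)=Q(x)-Q_0$. This right derivative is continuous, so $Q\in C^1$ and

$$Q(x)=Q_0+Q_1e^{kx}e_k(x).$$

Since $Q(\infty)=\infty$, we have $Q_1>0$ and $k\ge0$.

If $k=0$, then $w=b/(x+c)$ with $b>0$ and $c\ge0$, which is Type I. If $k>0$, rescale $x$ so that $k=1$. Then

$$w(x)=\frac\beta{e^x-\delta},\qquad\beta>0,\quad\delta\le1.\tag{A.4}$$

For $\delta>0$ this is Type I with $c=-\log\delta$ and $b=\beta/\delta$. For $\delta=0$ it is Type II.

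*Step 3: exclusion of $\delta<0$.* Assume (A.4) with $\delta<1$, and put $z=e^{-x}$, $z'=e^{-y}$. Then $g=z^\gamma G(z)/N$ for a constant $N>0$, where $G(z)=(1-\delta z)^{-\beta/\delta}$, read as $e^{\beta z}$ if $\delta=0$. Integrability of $g$ gives $\gamma>0$. The copula density $\psi''(x+y)/\{g(x)g(y)\}$ equals

$$\pi(z,z')=\frac{N\,J(zz')}{G(z)G(z')},\qquad J(t)=\gamma G(t)+tG'(t).\tag{A.5}$$

The Taylor coefficients of $J$ at $0$ are

$$J_j=\frac{\gamma+j}{j!}\prod_{i=0}^{j-1}(\beta+i\delta).$$

Since $K\ge0$, the smooth kernel $J(zz')$ is nonnegative definite on $[0,1]$. Taking $j$-th differences at $0$ in both variables gives $J_j\ge0$ for all $j$. If $\delta<0$, this is possible only when $J$ is a polynomial. But then $K$ has finite rank and is not injective. This proves necessity.

*Step 4: sufficiency in the regular case.* For both types, $w=-g'/g-\gamma$ is strictly decreasing, and direct substitution gives

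$$A(x)\{w(x)-w(x+y)\}=w(x+y)\,e^{k(x+y)}e_k(x)e_k(y),$$

with $k=1$ for Type II. The right-hand side is symmetric. By (A.2), equation (2.3) holds with $a$ as in (3.1), and $\partial_u^2C<0$.

In this step we treat Type II, and Type I with $k,c>0$. Rescaling $x$ in Type I changes none of $a,q,m$, so we may take $k=1$. Then (A.4)–(A.5) hold with $0\le\delta<1$. Put $c=\infty$ for Type II.

Let $K$ now denote the conditional expectation operator of the Archimedean copula. We must show that $K=\Lambda(-L)$.

In the variable $z$ we have $du=n(z)\,dz$, where $n=z^{\gamma-1}G/N$. With $P(z)=z(1-z)(1-\delta z)$,

$$a\,\partial_uf=Pn\,\partial_zf,\qquad Lf=n^{-1}\partial_z(Pn\,\partial_zf).$$

The coefficients of $L$ are polynomials, because

$$Pn'/n=(\gamma-1)(1-z)(1-\delta z)+\beta z(1-z).$$

Also, $Pn$ vanishes at $z=0$ and $z=1$. Hence the space $\mathcal A$ of functions of $z$ that are analytic near $[0,1]$ lies in $\mathcal D(L)$ and is invariant under $L$.

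The kernel $\pi$ is analytic near $[0,1/\delta)\times[0,1]$, so $K$ is compact and maps $L^2$ into $\mathcal A$. Moreover,

$$\langle Kf,f\rangle=N\sum_{j\ge0}J_j\Big(\int z^j\frac fG\,du\Big)^2.$$

All $J_j$ are positive and polynomials in $z$ are dense, so $K$ is injective and nonnegative definite.

Applying $\partial_u\partial_v$ to (2.3) gives $L_z\pi=L_{z'}\pi$. By the symmetry of $L$, it follows that $LK=KL$ on $\mathcal A$. Each eigenspace of $K$ is therefore a finite-dimensional, $L$-invariant subspace of $\mathcal A$. So $L^2$ has an orthonormal basis of functions $\varphi\in\mathcal A$ with

$$K\varphi=\kappa\varphi,\qquad L\varphi=-\lambda\varphi,\qquad\kappa>0,\quad\lambda\ge0.$$

It remains to show that $\kappa=\Lambda(\lambda)$. Regard $\varphi$ as a function of $x$, and extend $g$ and $A$ to $x>-c$ by their defining formulas. The identity

$$\kappa\varphi(x)=\int_0^\infty\varphi(y)\,\frac{-g'(x+y)}{g(x)}\,dy$$

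continues $\varphi$ analytically to $x>-c$, that is, to $z<1/\delta$.

For each such $x$, the kernel in this integral is a probability density in $y$, with survival function $g(x+y)/g(x)$. For every $y>0$, this survival function tends to $0$ as $x\downarrow-c$. Since $\varphi$ is bounded and continuous on $[0,\infty)$,

$$\kappa\lim_{x\downarrow-c}\varphi(x)=\varphi(0).\tag{A.6}$$

By analyticity, the equation $(Ag\varphi')'=-\lambda g\varphi$ also persists for $x>-c$. Put $f(s)=\varphi(-cs)$ for Type I and $f(s)=\varphi(-s)$ for Type II. The equation becomes $(qmf')'=\lambda mf$ on $[0,\bar s)$.

Since $q(0)=0$ and $f$ is smooth at $0$, Lemma C.2 gives $f=\varphi(0)\Psi_\lambda$. We have $\varphi(0)\ne0$, for otherwise $\varphi$ would vanish on an interval, and hence everywhere. Now (A.6) and Lemma C.2 yield

$$\kappa=1/\Psi_\lambda(\bar s)=E[e^{-\lambda\tau}].$$

*Step 5: the remaining cases of Type I.* Keep $b$ fixed, and put

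$$k_n=k+\tfrac1n,\qquad c_n=c+\tfrac1n,\qquad\gamma_n=\gamma+\tfrac bn.$$

Step 4 applies to these parameters. Since $e_{k+\epsilon}(x)\ge e^{-\epsilon x}e_k(x)$,

$$e^{-\gamma_nx}e_{k_n}(x+c_n)^{-b}\le e^{bc}\,e^{-\gamma x}e_k(x+c)^{-b}.$$

By dominated convergence, the normalizing constants converge. Hence $g_n\to g$ locally uniformly on $(0,\infty)$, and $\psi_n\to\psi$ uniformly. It follows that the copulas converge, and that $a_n\to a$ locally uniformly.

The ratios $q_n/q$ and $m_n/m$ tend to $1$ uniformly on $(0,1)$. So for any $\epsilon\in(0,1)$ and all large $n$, the series (C.1) satisfy

$$\Psi_{(1-\epsilon)\lambda}\le\Psi^{(n)}_\lambda\le\Psi_{(1+\epsilon)\lambda}.$$

Thus $\tau_n\to\tau$ in law, and Lemma C.1 gives $C=C_{a,\tau}$. ∎

### Proof of Theorem 3.2

*Necessity.* Let $C=C_{a,\tau}$ be an extreme-value copula, and put $t=x/y$ and $p=l'$. Since $C$ has a density and $\partial_uC=C\,p(t)/u$, the monotone function $p$ is locally absolutely continuous.

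Put $\tilde p=l-tp$, so that $\tilde p'=-tp'$. Both $p$ and $\tilde p$ take values in $[0,1]$. By the symmetry of $C$, $\tilde p(t)=p(1/t)$. Differentiation gives

$$u^2\partial_u^2C=-C\{p(1-p)+p'/y\},\qquad v^2\partial_v^2C=-C\{\tilde p(1-\tilde p)+t^2p'/y\}.$$

Define $B(x)=a(u)/(u^2x^2)$, and the functions of $t$

$$\alpha=t^2p(1-p),\qquad\beta=\tilde p(1-\tilde p),\qquad\nu=t^2p'.$$

By (2.3) and the continuity of $B$, for almost every $t$ we have

$$B(ty)(\nu+\alpha y)=B(y)(\nu+\beta y)\quad\text{for all }y>0.\tag{A.7}$$

Let $\mathcal T$ be the set of such $t\ne1$ at which $\nu>0$. It has positive measure, since otherwise $l$ is affine and $C=uv$. Consequently, a continuous function that is invariant under dilation by every $t\in\mathcal T$ is constant.

We claim that $B$ is constant. For $t\in\mathcal T$, write $\alpha_t=\alpha/\nu$ and $\beta_t=\beta/\nu$, so that

$$\frac{B(ty)}{B(y)}=\frac{1+\beta_ty}{1+\alpha_ty}.$$

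For $s,t\in\mathcal T$, compute $\log\{B(sty)/B(y)\}$ in the two possible orders and expand at $y=0$. This gives $(s^j-1)(\beta_t^j-\alpha_t^j)=(t^j-1)(\beta_s^j-\alpha_s^j)$. So there are constants $c_j$ with

$$\beta_t^j-\alpha_t^j=c_j(t^j-1),\qquad t\in\mathcal T,\quad j\ge1.$$

If $c_1=0$, the claim follows. Suppose that $c_1\ne0$. The case $j=2$ gives $\alpha_t+\beta_t=d(t+1)$ with $d=c_2/c_1\ge0$. The case $j=3$ then gives

$$3d^2(t+1)^2+c_1^2(t-1)^2=\frac{c_3}{c_1}\{3(t+1)^2+(t-1)^2\}.$$

This holds for infinitely many $t$, so $d=|c_1|$. Thus $(\alpha_t,\beta_t)$ equals either $(d,dt)$ throughout $\mathcal T$, or $(dt,d)$ throughout $\mathcal T$. Accordingly, $B(y)\propto(1+dy)^{\pm1}$.

Substitute this into (A.7), which holds for almost every $t$, and compare powers of $y$. Write $h=p(1-p)$, and recall that $p$ is not constant.

* If $B\propto1+dy$, we get $dp'=h$ and $h(1/t)=t^3h(t)$. The first equation gives $p=1/(1+\kappa e^{-t/d})$ with $\kappa>0$. As $t\to\infty$, $h(1/t)$ then has a positive limit while $t^3h(t)\to0$. This contradicts the second equation.
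* If $B\propto1/(1+dy)$, we get $d\,tp'=h$ and $h(1/t)=t\,h(t)$. The first equation gives $p=1/(1+\kappa t^{-1/d})$ with $\kappa>0$. Then $h(1/t)/h(t)\to\kappa^{-2}$ as $t\to\infty$, which again contradicts the second.

So $B$ is constant. This means that $a\propto u^2\log^2u$, and (A.7) reduces to $\alpha=\beta$. Differentiating this identity gives

$$2p(1-p)=p'\,(2l-t-1).$$

With $R=2l-t-1$, this says that $RR''+R'^2=1$, that is, $(R^2)''=2$. Since $|t-1|\le R\le t+1$, we obtain $R^2=t^2-2\rho t+1$ with $|\rho|\le1$. Hence $C=C^S_\rho$. Proposition 2.1 excludes $\rho=\pm1$.

*Sufficiency.* Let $a(u)=u^2\log^2u$ and $D=(x^2+y^2-2\rho xy)^{1/2}$. Direct differentiation gives

$$(1-\rho^2)\,\partial_\rho^2C^S_\rho=(1-\rho^2)\,\frac{x^2y^2(D+2)}{4D^3}\,C^S_\rho=-a(u)\,\partial_u^2C^S_\rho.$$

Let $M$ be the martingale of Lemma C.3, started at $u$ and independent of $Z$. The Wright-Fisher martingale $Z$ is absorbed in finite time $T$.

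By Itô's formula, $C^S_{Z_t}(M_t,v)$, stopped at $T$, is a bounded martingale. This includes the case in which $M$ is absorbed before $T$, because $C^S_\rho(0,v)=0$ and $C^S_\rho(1,v)=v$ for every $\rho$. Optional stopping and Lemma C.3 give

$$C^S_\rho(u,v)=E[\min(M_T,v);Z_T=1]+v\,E[M_T;Z_T=-1]=C_{a,\tau}(u,v).$$

*The atom at infinity.* By the first part, any representation can be scaled so that $a=u^2\log^2u$. Then $a\le(1-u)^2$, so Itô's formula and Gronwall's inequality give $E(1-M_t)^2\le e^{2t}(1-u)^2$. Hence, for $v<1$ and $t<\infty$,

$$v-C_{a,t}(u,v)=E(v-M_t)^+\le\frac{e^{2t}(1-u)^2}{(1-v)^2}.$$

Every copula satisfies $0\le v-C(u,v)\le1-u$. By dominated convergence,

$$\lim_{u\uparrow1}\frac{v-C_{a,\tau}(u,v)}{1-u}=v\Pr(\tau=\infty).$$

For $C^S_\rho$, this limit equals $v\,l'(0+)=v(1-\rho)/2$. ∎

### Proof of Proposition 3.3

Let $D=\omega^2+x^2+y^2-2\omega xy-1$, which is positive for $\omega>1$. Since $u(1-u)\partial_u^2=(1-x^2)\partial_x^2$, we find

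$$(\omega^2-1)\,\partial_\omega^2C^P_\omega=\frac{(\omega^2-1)(1-x^2)(1-y^2)}{4D^{3/2}}=-u(1-u)\,\partial_u^2C^P_\omega.$$

Also $C^P_1=\min(u,v)$.

Write $Z=\cosh R$. Before time $\tau$ we have $dR_t=\sqrt2\,dW_t-\coth R_t\,dt$, and so $R_t\le R_0+\sqrt2W_t$. Thus $\tau$ is bounded by a Brownian hitting time. It is therefore finite and has essential infimum zero.

As in the previous proof, $C^P_{Z_t}(M_t,v)$ stopped at $\tau$ is a bounded martingale. Hence $C^P_\omega(u,v)=E\min(M_\tau,v)=C_{a,\tau}(u,v)$. ∎

### Proof of Theorem 3.4

The Ornstein-Uhlenbeck process gives every Gaussian copula with $0<\rho<1$. Conversely, let $C_{a,\tau}$ be the copula of $(X_1,Y)$, where $Y=\rho X_1+\sqrt{1-\rho^2}X_2$. It has a density, so $|\rho|<1$. Let $R=(X_1^2+X_2^2)^{1/2}$, and let $F$ be the common continuous distribution function of $X_1$ and $Y$.

*Step 1: tails.* Concavity gives $C\ge uv$, and hence

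$$\Pr(X_1>s,\,Y<-s)\le\Pr(R>s)^2.$$

For some $\epsilon\in(0,1)$, the event $\{X_1\ge\epsilon R,\ Y\le-\epsilon R\}$ has probability at least $\epsilon$. This event is independent of $R$. So $h(s)=\Pr(R>s)/\epsilon$ satisfies $h(s/\epsilon)\le h(s)^2$. If $h(s_0)\le1/2$, then $h(s_0\epsilon^{-j})\le2^{-2^j}$ for all $j$. Thus $R$ has moments of all orders.

On the other hand, $X_1$ is unbounded. Indeed, $X_1$ and $R$ have the same essential supremum $\bar R$, and $X_1-Y\le\sqrt{2(1-\rho)}\,R$. If $\bar R$ were finite, $\Pr(X_1>s,Y<-s)$ would vanish for $s$ slightly below $\bar R$. This contradicts the positivity of the copula density.

*Step 2: a linear eigenfunction.* Let $\xi=F^{-1}$. Then $K\xi=\rho\xi$, and $\xi$ is orthogonal to the constants. By (2.2), the spectral measure of $\xi$ under $-L$ is carried by $\{\lambda>0:\Lambda(\lambda)=\rho\}$. Since $\Lambda$ is strictly decreasing, this set is a single point.

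So $0<\rho<1$, and after rescaling $a$ and $\tau$ we have $L\xi=-\xi$ and $\Lambda(1)=\rho$. By (2.1), $\xi\in C^1$ and $a\xi'=-\int_0^u\xi>0$. Put $\chi=a\xi'^2$.

*Step 3: a quadratic eigenfunction.* Differentiating $E[f(X_1)X_2]$ along rotations gives

$$E[X_2^2f'(X_1)]=E[X_1f(X_1)]\tag{A.8}$$

for every $f\in C^1$ with polynomially bounded derivative. This is the usual conditional variance formula for spherical laws (cf. Cambanis et al., 1981).

If $f'$ has compact support, integration by parts shows that the right-hand side of (A.8) equals $\int_0^1\chi f'(\xi)$. Hence $\chi(u)=E[X_2^2\mid F(X_1)=u]$, and in particular $\chi\in L^2$.

The function $a(\xi^2)'=2\xi a\xi'$ has derivative $2\chi-2\xi^2\in L^2$. It vanishes at $0$, because $|\xi(u)\int_0^u\xi|\le\int_0^u\xi^2$ for $u<1/2$. By symmetry it also vanishes at $1$. So $\xi^2\in\mathcal D(L)$, with $L\xi^2=2\chi-2\xi^2$, and

$$K\xi^2=\rho^2\xi^2+(1-\rho^2)\chi=\xi^2+\tfrac12(1-\rho^2)L\xi^2.$$

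Write $m_j=EX_1^j$. The last identity shows that the spectral measure of $\xi^2-m_2$ is carried by the positive solutions of

$$\frac{1-\Lambda(\lambda)}\lambda=\frac{1-\rho^2}2.\tag{A.9}$$

The left-hand side equals $\int_0^\infty e^{-\lambda t}\Pr(\tau>t)\,dt$, which is strictly decreasing. So there is exactly one solution $\lambda_2$, and $L\xi^2=-\lambda_2(\xi^2-m_2)$. That is,

$$\chi=\alpha+\beta\xi^2,\qquad\alpha=\lambda_2m_2/2>0,\qquad\beta=1-\lambda_2/2.$$

*Step 4: conclusion.* Since $\chi>0$ and $\xi$ is unbounded, $\beta\ge0$. Taking $f(x)=x^{2j+1}$ in (A.8) gives

$$m_{2j+2}=(2j+1)(\alpha m_{2j}+\beta m_{2j+2}).$$

So $(2j+1)\beta<1$ for all $j$, and $\beta=0$. The moments of $X_1$ are then those of $N(0,\alpha)$. By rotation invariance, $(X_1,X_2)$ is Gaussian.

Finally, $\lambda_2=2$, so (A.9) gives $\Lambda(2)=\rho^2=\Lambda(1)^2$. Thus $e^{-\tau}$ has zero variance. ∎

### Proofs of the Corollaries

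**Corollary 3.5.** An Archimedean diffusion copula would be of Type I or II. These copulas, and the Plackett copulas with $\theta>1$, are smooth with $\partial_u^2C<0$, and have clocks of essential infimum zero. Proposition 2.1(4) excludes them. Plackett copulas with $\theta\le1$ satisfy $C\le uv$, so parts 1–2 of that proposition exclude them. Theorems 3.2 and 3.4 cover the other two classes. ∎

**Corollary 4.1.** The subordinator exists because $\tau$ is positive, finite and infinitely divisible. The subordinated process $\bar X_{S_t}$ is a stationary Markov process with self-adjoint transition operators $\Lambda(-L)^t$. At $t=1$ this operator is $K$. ∎

**Corollary 4.2.** By (2.2), the maximal correlation is $\Lambda(\lambda_1)^n$, where $\lambda_1$ is the spectral gap of $-L$, provided that this gap is positive. Rescale time, and reflect $u$ in the Joe case. Then

$$a=u^2(1-u^\theta),\qquad\Lambda(\lambda)=\prod_{j\ge1}\frac{j\theta(j\theta\pm1)}{j\theta(j\theta\pm1)+\lambda}.$$

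Using the core of Lemma C.1,

$$\lambda_1=\inf_f\frac{\|Lf\|^2}{\langle-Lf,f\rangle}=\inf_{\eta\in C_c^\infty(0,1)}\frac{\int\eta'^2}{\int\eta^2/a}.$$

For $\theta\le1/2$, the positive function $H=u^{1-\theta}-u$ solves $aH''=-\theta(1-\theta)H$. The identity

$$\int\eta'^2+\int\eta^2H''/H=\int H^2\{(\eta/H)'\}^2$$

then gives $\lambda_1\ge\theta(1-\theta)$. Equality holds for $\theta<1/2$, because $H'\in L^2$ is an eigenfunction.

For $\theta\ge1/2$ we have $u^2(1-u^{1/2})\le a\le u^2$. The first inequality gives $\lambda_1\ge1/4$. The second, together with the sharpness of Hardy's inequality, gives $\lambda_1\le1/4$.

The denominators in the product factor as $(j\theta+\theta)(j\theta+1-\theta)$ in the first case, and as $(j\theta\pm\frac12)^2$ in the second. Euler's product for $\Gamma$ gives the stated values. ∎

## Appendix B. Verification for Example 1

Put $z=e^{-x}$. In each case $a=Ag^2$ follows from the formulas below.

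* **Clayton.** We have $g=\theta^{-1}u/(1+x)$, $A=x(1+x)$ and $x/(1+x)=1-u^\theta$.
* **Joe.** We have $g=\theta^{-1}z(1-u)/(1-z)$, $A=(1-z)^2/z$ and $z=1-(1-u)^\theta$.
* **Frank.** With $\delta=1-e^{-\theta}$, we have $g=\theta^{-1}\delta z/(1-\delta z)$, $A=(1-z)(1-\delta z)/z$ and $1-\delta z=e^{-\theta u}$.
* **Ali-Mikhail-Haq.** We have $g=(1-\theta)z/(1-\theta z)^2$ and $A=(1-z)(1-\theta z)/z$. Also $1-u=(1-z)/(1-\theta z)$ and $1-\theta+\theta u=(1-\theta)/(1-\theta z)$.

## Appendix C. Lemmas

**Lemma C.1.** *Under Assumption 2.1, the operator $L$ defined by (2.1) is self-adjoint, nonpositive and unbounded, and it generates $\bar X$. Its kernel consists of the constants, and $\mathcal D_0=\{f\in C^1:af'\in C_c^\infty(0,1)\}$ is a core.*

*If $a_n\to a$ locally uniformly, and finite clocks $\tau_n$ converge in law to a finite clock $\tau$, then $C_{a_n,\tau_n}\to C_{a,\tau}$ pointwise.*

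**Proof.** The restriction $L_0$ of $L$ to $\mathcal D_0$ is densely defined, symmetric, nonpositive and unbounded.

We have $L_0^*f=h$ exactly when $\int f\eta'=\int hF$ for every $\eta\in C_c^\infty(0,1)$ and every primitive $F$ of $\eta/a$. Taking $F$ constant gives $\int h=0$. Integration by parts then gives (2.1). Hence $L=L_0^*$.

If $Lf=f$, then $H=af'$ satisfies $aH''=H$ and $H(0)=H(1)=0$. By the maximum principle $H=0$, so $f=H'=0$. Thus $L_0$ is essentially self-adjoint, with closure $L$. The generator of $\bar X$ is a self-adjoint extension of $L_0$, and so equals $L$. The statement about the kernel follows from (2.1).

For $f\in\mathcal D_0$ with $af'=\eta$, put $f_n(u)=f(1/2)+\int_{1/2}^u\eta/a_n$. Then $f_n\to f$ uniformly, and $L_nf_n=\eta'=Lf$. By Trotter's theorem (Ethier and Kurtz, 1986, Theorem 1.6.1), such convergence on a core implies that $e^{tL_n}\to e^{tL}$ strongly, uniformly for bounded $t$.

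So $C_{a_n,t}(u,v)\to C_{a,t}(u,v)$ uniformly for bounded $t$. These functions of $t$ are continuous and bounded by $1$, which gives the last claim. ∎

For the next lemma, let $(q,m,\bar s)$ be as in Section 3.1. For $\lambda\ge0$, define

$$(\mathcal If)(s)=\int_0^s\frac1{q(t)m(t)}\int_0^tm(t')f(t')\,dt'\,dt,\qquad\Psi_\lambda=\sum_{j\ge0}\lambda^j\,\mathcal I^j1.\tag{C.1}$$

**Lemma C.2.** *The function $\Psi_\lambda$ is increasing and bounded on $[0,\bar s)$. Every solution of $(qmf')'=\lambda mf$ that is $C^1$ on $[0,\bar s)$ equals $f(0)\Psi_\lambda$. The clock in (3.1) satisfies $E[e^{-\lambda\tau}]=1/\Psi_\lambda(\bar s)$, and it has the properties stated in Theorem 3.1.*

**Proof.** We first check that $I=\mathcal I1$ is bounded. For Type I, $q\asymp s(1-s)$ and $m\asymp(1-s)^{-b}$. So $I'$ is bounded near $0$. Near $1$ it is of order $(1-s)^{b-1}$, $|\log(1-s)|$ or $1$, according as $b<1$, $b=1$ or $b>1$. For Type II, $I'$ is bounded near $0$, and $I'(s)\sim e^{-s}/\beta$ at infinity.

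By induction, $\mathcal I^j1\le I^j/j!$. So the series in (C.1) converges uniformly, and $\Psi_\lambda$ is the only continuous solution of $f=1+\lambda\mathcal If$. Since $q(0)=0$, integrating the differential equation twice gives $f=f(0)+\lambda\mathcal If$. This proves the second claim.

The diffusion $Z$ has scale density $1/(qm)$ and speed density $m$. Its scale function diverges at $0$ while $I$ is finite, so $0$ is an entrance boundary. Let $T_s$ be the hitting time of $s$. The standard formula for passage times (Itô and McKean, 1965, §4.6) is

$$E[e^{-\lambda T_s}\mid Z_0=t]=\frac{\Psi_\lambda(t)}{\Psi_\lambda(s)},\qquad0\le t<s.\tag{C.2}$$

Taking $t=0$ and $s\uparrow\bar s$ gives the Laplace transform of $\tau$, and $E\tau=I(\bar s)<\infty$.

The process $s\mapsto T_s$ has independent increments by the strong Markov property, and it is continuous in probability by (C.2). Hence each $T_s$ is infinitely divisible, and so is the limit $\tau$.

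Next,

$$\frac{\log\Psi_\lambda(\bar s)}\lambda=\int_0^{\bar s}\frac1{q(s)m(s)}\int_0^sm(t)\frac{\Psi_\lambda(t)}{\Psi_\lambda(s)}\,dt\,ds.$$

By (C.2), the ratio in the integrand is at most $1$ and tends to $0$ as $\lambda\to\infty$. By dominated convergence the integral tends to $0$, which means that $\operatorname{ess\,inf}\tau=0$.

Finally, for Type I with $kc=\gamma c=0$, the differential equation is

$$s(1-s)f''+\{1-(2-b)s\}f'=\lambda f.$$

So $\Psi_\lambda(s)={}_2F_1(\alpha,\alpha';1;s)$, where $\alpha+\alpha'=1-b$ and $\alpha\alpha'=\lambda$. Gauss's summation formula and Euler's product give

$$\Psi_\lambda(1)=\frac{\Gamma(b)}{\Gamma(1-\alpha)\Gamma(1-\alpha')}=\prod_{j\ge1}\Big\{1+\frac\lambda{j(j+b-1)}\Big\}.$$

This is (3.2). ∎

The last lemma is an integrated form of the duality of Siegmund (1976).

**Lemma C.3.** *Let $a$ be smooth, positive and bounded on $(0,1)$. Let $M$ solve $dM_t=\sqrt{2a(M_t)}\,dW_t$ with $M_0=u$, absorbed at $0$ and $1$. Then $C_{a,t}(u,v)=E\min(M_t,v)$ for all $t<\infty$.*

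**Proof.** For $\lambda>0$, put $f=\lambda(\lambda-L)^{-1}1_{(0,v]}$ and

$$H(u)=\int_0^uf=\int_0^\infty\lambda e^{-\lambda t}C_{a,t}(u,v)\,dt.$$

By (2.1), $H\in C^2(0,1)$ and $aH''=\lambda\{H-\min(u,v)\}$. Also, $H$ is continuous on $[0,1]$ and agrees with $\min(u,v)$ at both endpoints. By Itô's formula,

$$e^{-\lambda t}H(M_t)+\int_0^t\lambda e^{-\lambda s}\min(M_s,v)\,ds$$

is a bounded martingale. Letting $t\to\infty$ gives

$$H(u)=\int_0^\infty\lambda e^{-\lambda s}E\min(M_s,v)\,ds.$$

The result follows from the uniqueness of Laplace transforms and continuity in $t$. ∎
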